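\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{R}^{\rm lin}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\RSS}{RSS}
\allowdisplaybreaks

\begin{document}

\title{\bf From linear to bilinear regression:\\ design-dependent minimax bounds for inductive matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
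\maketitle

\begin{abstract}
We study the prediction risk of bilinear regression and inductive matrix completion for a given design, rather than for the worst one. The coefficient matrix is a product of two norm-bounded factors with $r$ columns. Revealing either factor leaves a linear regression, and we define an effective dimension from these linear problems alone. For every design with Gaussian noise of known covariance, the risk of a quasi-posterior is bounded by this dimension up to logarithmic factors. A matching lower bound, again up to logarithms, holds under a regularity condition on ridge degrees of freedom. It also holds for every design once the risk is replaced by its square-root envelope over larger sample sizes. In these two senses, estimating both factors is no harder than the hardest problem with one factor known. An example shows that this fails if both qualifications are dropped. The results extend to inductive matrix completion with bounded entries, arbitrary side information and an arbitrary known sampling distribution. A factor $\sqrt r$ is lost when only the entries, and not the factors, are bounded. The main tool is a decomposition of an arbitrary design, which is a metric form of Flanders' lemma on spaces of low-rank matrices.
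\end{abstract}

\section{Introduction}

In bilinear regression, or the growth curve model \cite{rosen}, a response matrix has mean $XM^*Z$. The covariate matrices $X$ and $Z$ are known, and $M^*$ is an unknown $p\times k$ matrix of small rank $r$. In inductive matrix completion only $m$ noisy entries are observed, at positions drawn from a distribution $\Pi$. For bounded entries, Mai \cite{mai} showed that a quasi-Bayesian estimator has prediction error of order $r(p+k)/m$, up to a logarithm, with no condition on $\Pi$. Similar bounds are known for matrix completion \cite{maialquier} and for trace regression with an arbitrary fixed design \cite{law}.

These bounds count parameters, so they do not say how useful a given set of features is under a given sampling scheme. They are uninformative when there are more features than observations. Matching lower bounds are available under restricted isometry \cite{rohde,candesplan}, or when sampling is nearly uniform or of product form \cite{negahban,klopp,caizhou}. For inductive matrix completion, the distribution-free bounds of \cite{ledent} decay as $m^{-1/2}$, and the recent fast rates of \cite{yangma} assume uniform sampling and incoherence. Minimax rates can be described abstractly by local metric entropy \cite{birge,neykov}. This leaves the task of finding the entropy of low-rank matrices in the norm induced by the design.

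Linear regression is much better understood. Ridge regression is governed by its degrees of freedom \cite{caponnetto}, and linear estimators are nearly minimax over intersections of ellipsoids for every design \cite{juditsky}. If $M^*=UV^\top$ and one factor is revealed, the model becomes linear. This is a standard source of lower bounds, in the spirit of the hardest subproblems of \cite{dlm}. Cand\`es and Plan \cite{candesplan} showed that such an oracle can be matched under restricted isometry. We ask whether the hardest of these linear problems controls the bilinear one for an arbitrary design. The difficulty is that the directions of $U$ which matter depend on $V$, and conversely.

We answer this question for norm-bounded factors, which includes a rank constraint combined with a nuclear-norm or max-norm bound. From the linear subproblems we define an effective dimension $D_r$. With Gaussian noise of known covariance, and up to logarithmic factors, we prove the following.
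\begin{itemize}
\item For every design, a rank-adaptive quasi-posterior satisfies an oracle inequality with remainder $D_r$ in place of $r(p+k)$ (Theorem \ref{th:oracle}).
\item For regular designs (Definition \ref{def:D}), the minimax risk and the risk of the hardest linear subproblem are both of order $D_r$. For every design, the same is true of their square-root envelopes over larger sample sizes (Theorem \ref{th:minimax}).
\end{itemize}
Section \ref{sc:imc} gives the corresponding results for inductive matrix completion with known $\Pi$. They cover the class of \cite{mai} with a further factor $\sqrt r$. For the nuclear norm, the loss in the upper bound is $\sqrt{\log(p+k)}$, and this is optimal (Proposition \ref{pr:log}). Without either regularity or the envelope, the comparison with linear subproblems can fail by more than any power of the logarithm (Proposition \ref{pr:fail}).

The main step is Theorem \ref{th:structure}. If all linear subproblems have few degrees of freedom, then we can remove a few row features, a few column features and a few linear measurements so that the rest of the design is controlled by the noncommutative Khintchine inequality. The algebraic ancestor of this statement is Flanders' lemma \cite{flanders}, which also underlies the comparison of commutative and noncommutative rank in \cite{fortin}. Flanders works with a matrix of maximal rank. We maximize a log-determinant over complex matrices instead. A hypercontractivity argument then passes from Euclidean constraints to general ones. The statistical step is a localized PAC-Bayes bound in the manner of \cite{catoni}.

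Section \ref{sc:blr} treats fixed designs and Section \ref{sc:imc} treats inductive matrix completion. Section \ref{sc:ex} gives examples, and Section \ref{sc:end} lists what remains open. The proofs are in Appendix \ref{sc:proofs}.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or linear map, and $\|\cdot\|_\infty$ for the largest absolute entry. The adjoint of $T$ is $T^*$, and $P_A$ is the orthogonal projection onto $A$. For $G\succeq0$, $S\succ0$ and a linear map $T$, put
$$\psi(G,S)=\tr\,G(G+S)^{-1},\qquad \df(T)=\psi(T^*T,I).$$
Thus $\psi(T^*T,S)=\df(TS^{-1/2})$ is the number of degrees of freedom of ridge regression with design $T$ and penalty $S$. A $p\times p$ matrix is also viewed as an operator on $\R^{p\times r}$, acting by left multiplication. The letter $c$ denotes a positive absolute constant that may change from line to line.

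\section{Bilinear regression}\label{sc:blr}
\subsection{Model}
Let $\cX:\R^{p\times k}\to\R^N$ be any nonzero linear map. We observe
\begin{equation}\label{eq:model}
y=\cX(M^*)+e,\qquad e\sim\mathcal N(0,I_N),
\end{equation}
and the loss of an estimate $\hat\theta\in\R^N$ is $|\hat\theta-\cX(M^*)|^2$. For example, let $Y=XM^*Z+E$ with $X\in\R^{n\times p}$ and $Z\in\R^{k\times q}$. Suppose that $Y$ is observed on a set $\Omega$ of entries, where the noise is Gaussian with known dispersion matrix $\Sigma\succ0$. This is \eqref{eq:model} with $\cX(M)=\Sigma^{-1/2}(XMZ)_\Omega$.

Fix positive semidefinite matrices $S_1,\dots,S_{n_1}\in\R^{p\times p}$ and $S'_1,\dots,S'_{n_2}\in\R^{k\times k}$, each family having a positive definite sum. Put
$$\|U\|_S^2=\max_i\tr(U^\top S_iU),\qquad \|V\|_{S'}^2=\max_j\tr(V^\top S'_jV).$$
For $1\le r\le\min(p,k)$, the parameter set is
$$\Theta_r=\{UV^\top:\ U\in\R^{p\times r},\ V\in\R^{k\times r},\ \|U\|_S\le1,\ \|V\|_{S'}\le1\}.$$
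Constraints of this type appear in \cite{foygel}. Two choices are of particular interest.
\begin{itemize}
\item \emph{Nuclear norm.} Take $n_1=n_2=1$, $S_1=I_p/C$ and $S_1'=I_k/C$. Then $\Theta_r$ consists of the matrices of rank at most $r$ and nuclear norm at most $C$.
\item \emph{Max norm.} Let $X$ have rank $p$ and rows $x_i^\top$, and let $Z$ have rank $k$ and columns $z_j$. Take $S_i=x_ix_i^\top/C$ and $S'_j=z_jz_j^\top/C$. Then every individual and every item has a latent vector of length at most $\sqrt C$.
\end{itemize}
Our logarithmic factors are
$$\ell=\log\big(2(n_1+n_2)\big),\qquad \Lambda=\sqrt{\ell^3\log(p+k)}.$$
Both exceed $1$. We have $\Lambda\le c\sqrt{\log(p+k)}$ for the nuclear norm and $\Lambda\le c\log^2(n+q)$ for the max norm.

When $V$ is revealed, the design for $U$ is $T_V:U\mapsto\cX(UV^\top)$, with Gram operator $G_V=T_V^*T_V$. Define $G^U$ in the same way when $U$ is revealed. For probability vectors $a,a'$, put $S(a)=\sum_ia_iS_i$ and $S'(a')=\sum_ja'_jS'_j$.

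\begin{dfn}\label{def:D}
For $\mu>0$ let
$$d_r(\mu)=\max\Big\{\sup_{\|V\|_{S'}\le1}\inf_a\psi\big(G_V,\mu S(a)\big),\ \sup_{\|U\|_{S}\le1}\inf_{a'}\psi\big(G^U,\mu S'(a')\big)\Big\},$$
where $a$ and $a'$ have positive entries. The \emph{effective dimension} $D_r$ is the solution of $d_r(D_r)=D_r$. For $K\ge1$, the design is \emph{$K$-regular} at rank $r$ if $d_r(D_r/K)\le KD_r/16$.
\end{dfn}

The function $d_r$ is positive, nonincreasing and at most $r\max(p,k)$, and $\mu d_r(\mu)$ is nondecreasing. Hence $d_r$ is continuous and $D_r$ is well defined. The inequality $d_r(D_r/K)\le KD_r$ always holds, so regularity asks only for a gain of a constant factor over it. If $d_r(D_r/t)\le At^\gamma D_r$ for all $t\ge1$, with $0\le\gamma<1$, then one may take $K=(16A)^{1/(1-\gamma)}$.

\subsection{Prior specification}\label{sc:prior}
Fix $\delta\in(0,1]$ and a nonempty set $\mathcal J$ of candidate ranks. For $r\in\mathcal J$ put
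$$\varepsilon_r^2=1+\min\{\Lambda D_r,\ r(p+k)\}.$$
Let $\mathcal N_r$ be a maximal $\varepsilon_r$-separated subset of $\Theta_r$ for the seminorm $|\cX(\cdot)|$. With $\RSS(M)=|y-\cX(M)|^2$ and $\lambda=\delta/200$, the prior and the quasi-posterior are
\begin{equation}\label{eq:prior}
\pi\propto\sum_{r\in\mathcal J}e^{-c_\delta\varepsilon_r^2}\sum_{M\in\mathcal N_r}{\rm Dirac}_M,\qquad \hat\rho(dM)\propto e^{-\lambda\RSS(M)}\pi(dM).
\end{equation}
The constant $c_\delta$ depends only on $\delta$ and is fixed in \eqref{eq:sum}. We write $\hat M$ for the mean of $\hat\rho$. Unlike the prior of \cite{mai}, this one depends on the design. We make no claim about the cost of computing $\hat M$.

\subsection{Theoretical results}

\begin{theorem}\label{th:oracle}
In model \eqref{eq:model}, for every $M^*\in\R^{p\times k}$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
$$|\cX(\hat M-M^*)|^2\le\int|\cX(M-M^*)|^2\hat\rho(dM)\le\min_{r\in\mathcal J}\min_{\bar M\in\Theta_r}\Big\{(1+\delta)|\cX(\bar M-M^*)|^2+c'_\delta\Big(\varepsilon_r^2+\log\frac{2|\mathcal J|}\eta\Big)\Big\},$$
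where $c'_\delta$ depends only on $\delta$.
\end{theorem}

For $t\ge1$, replacing $\cX$ by $\sqrt t\,\cX$ corresponds to multiplying the sample size by $t$. Let $\cR(t)$ be the minimax expected loss over $\Theta_r$ for the design $\sqrt t\,\cX$. Let $\cL(t)$ be the supremum of the minimax expected losses over the subsets of $\Theta_r$ obtained by fixing one factor. Clearly $\cL(t)\le\cR(t)$. Our main result is the following.

\begin{theorem}\label{th:minimax}
In model \eqref{eq:model}, for every design and every $r$:
\begin{itemize}
\item[(i)] $\cR(1)\le c\Lambda D_r$;
\item[(ii)] if the design is $K$-regular at rank $r$, then $\cL(1)\ge D_r/(cK^2\ell)$;
\item[(iii)] with no regularity assumption,
$$\frac{D_r}{c\sqrt\ell\,\log(p+k)}\le\sup_{t\ge1}\frac{\cL(t)}{\sqrt t}\le\sup_{t\ge1}\frac{\cR(t)}{\sqrt t}\le c\Lambda D_r .$$
\end{itemize}
\end{theorem}

On the original scale, the risk with $t$ times more data is $\cR(t)/t$. The last supremum in (iii) is therefore the least $A$ such that this risk is at most $A/\sqrt t$ for all $t\ge1$. We call it the square-root envelope. Eliminating $D_r$ gives the comparison described in the introduction.

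\begin{corollary}\label{co:compare}
For every design,
$$\cR(1)\le c\,\ell^2\log^{3/2}(p+k)\,\sup_{t\ge1}\frac{\cL(t)}{\sqrt t}.$$
For a $K$-regular design, $\cL(1)\le\cR(1)\le cK^2\ell\Lambda\,\cL(1)$.
\end{corollary}

The upper bounds rest on two deterministic results.

\begin{theorem}[Decomposition of a design]\label{th:structure}
Let $\cY:\R^{p\times k}\to\R^N$ be linear and let $d>0$. Suppose that the maps $U\mapsto\cY(UV^\top)$ and $V\mapsto\cY(UV^\top)$, on matrices with $r$ columns, satisfy $\df\le d$ whenever the fixed factor has Frobenius norm at most $1$. Then there are subspaces $A\subset\R^p$, $B\subset\R^k$ and $L\subset\R^N$ with
$$r\dim A\le16d,\qquad r\dim B\le16d,\qquad\dim L\le32d,$$
such that, for all $u\in\R^p$ and $v\in\R^k$,
$$\big\|x\mapsto P_{L^\perp}\cY\big((P_{A^\perp}x)v^\top\big)\big\|_F^2\le16d|v|^2,\qquad \big\|z\mapsto P_{L^\perp}\cY\big(u(P_{B^\perp}z)^\top\big)\big\|_F^2\le16d|u|^2 .$$
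\end{theorem}

The subspaces do not depend on $u$ or $v$. One may think of $A$ and $B$ as the effective side information, and the parameter count of \cite{mai} is needed only for them.

\begin{theorem}[Local entropy]\label{th:entropy}
Let $\mu,\varepsilon>0$ and $b,t\ge1$. If $\mathcal P\subset\cX(b\Theta_r)$ is $\varepsilon$-separated and lies in a ball of radius $t\varepsilon$, then
$$\log|\mathcal P|\le c\Big\{1+d_r(\mu)\log(2t)+\frac{b^2\Lambda^2\mu\,d_r(\mu)}{\varepsilon^2}\Big\}.$$
\end{theorem}

\section{Inductive matrix completion}\label{sc:imc}
\subsection{Model and method}
We now observe $m$ pairs $(\mathcal I_i,Y_i)$ with
$$Y_i=(XM^*Z)_{\mathcal I_i}+E_i,$$
where the $\mathcal I_i$ are independent with a known law $\Pi$ on $\{1,\dots,n\}\times\{1,\dots,q\}$. Errors are measured by $\|A\|_{F,\Pi}^2=\sum_{i,j}\Pi_{ij}A_{ij}^2$. We use the boundedness and noise conditions of \cite{mai}.

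\begin{assume}\label{as:imc}
We have $\|XM^*Z\|_\infty\le C$. The $E_i$ are centered, independent, and independent of the $\mathcal I_i$. They satisfy $\E|E_i|^j\le\sigma^2j!\,\xi^{j-2}/2$ for all integers $j\ge2$. The constants $C,\sigma,\xi$ are known.
\end{assume}

Put $\kappa=\max(C,\sigma,\xi)$. In this section, $D_r$ and regularity refer to the population design
$$\cX(M)=\frac{\sqrt m}{\kappa}\Big(\sqrt{\Pi_{ij}}\,(XMZ)_{ij}\Big)_{i,j},$$
which we assume to be nonzero. Let $\mathcal B_r=\{M:\rank M\le r,\ \|XMZ\|_\infty\le C\}$ be the class studied in \cite{mai}. We consider a class $\mathcal C_r$ and a number $b_r$ of one of two kinds:
\begin{itemize}
\item[(A)] $\mathcal C_r=\Theta_r$ for any constraints such that $\Theta_r\subset\mathcal B_r$, and $b_r=1$;
\item[(B)] $\mathcal C_r=\mathcal B_r$, with $\Theta_r$ and $D_r$ given by the max norm, and $b_r=\sqrt r$.
\end{itemize}
In case (B) we assume that $X$ and $Z$ have ranks $p$ and $k$, which can be arranged by deleting redundant features.

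In both cases $\Theta_r\subset\mathcal C_r\subset b_r\Theta_r$. For (B), the first inclusion is the Cauchy--Schwarz inequality, and the second is a known consequence of John's theorem \cite{linial}. Indeed, the column space of $XMZ$ carries a Euclidean norm between $\|\cdot\|_\infty$ and $\sqrt r\|\cdot\|_\infty$. For this norm the coordinate functionals have length at most $1$, and the columns have length at most $C\sqrt r$. The resulting factorization has inner dimension $\rank(XMZ)$, so its factors are of the form $XU$ and $Z^\top V$.

We define $\pi$, $\hat\rho$ and $\hat M$ as in Section \ref{sc:prior}, with $\mathcal C_r$ in place of $\Theta_r$ and with
$$\varepsilon_r^2=1+\min\{b_r\Lambda D_r,\ r(p+k)\},\qquad \RSS(M)=\kappa^{-2}\sum_{i=1}^m\big(Y_i-(XMZ)_{\mathcal I_i}\big)^2 .$$

\subsection{Theoretical results}

\begin{theorem}\label{th:imc}
Under Assumption \ref{as:imc}, for every $\eta\in(0,1)$, with probability at least $1-\eta$,
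$$\int\|X(M-M^*)Z\|_{F,\Pi}^2\,\hat\rho(dM)\le\min_{r\in\mathcal J}\min_{\bar M\in\mathcal C_r}\Big\{(1+\delta)\|X(\bar M-M^*)Z\|_{F,\Pi}^2+\frac{c'_\delta\kappa^2}{m}\Big(\varepsilon_r^2+\log\frac{2|\mathcal J|}\eta\Big)\Big\}.$$
The same bound holds for $\|X(\hat M-M^*)Z\|^2_{F,\Pi}$.
\end{theorem}

Since $\varepsilon_r^2\le1+r(p+k)$, the complexity term is never of larger order than the parameter count. Section \ref{sc:tail} shows that it can be smaller by a power of $m$.

Let $\cR_m$ be the minimax risk over $\mathcal C_r$ for the loss $\|\cdot\|_{F,\Pi}^2$ and $m$ observations. Let $\cL_m$ be the supremum of the minimax risks over the subsets of $\Theta_r$ with one factor fixed.

\begin{theorem}\label{th:imcminimax}
Let the noise be $\mathcal N(0,\sigma^2)$, and take $\xi=\sigma$. Then
$$\frac{\sigma^2D_r}{c\,m\sqrt\ell\,\log(p+k)}\le\sup_{m'\ge m}\sqrt{\frac{m'}m}\,\cL_{m'}\le\sup_{m'\ge m}\sqrt{\frac{m'}m}\,\cR_{m'}\le\frac{c\,\kappa^2b_r\Lambda D_r}{m}.$$
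If the design is $K$-regular at rank $r$, then also
$$\frac{\sigma^2D_r}{cK^2\ell\,m}\le\cL_m\le\cR_m\le\frac{c\,\kappa^2b_r\Lambda D_r}{m}.$$
\end{theorem}

When $C/\sigma$ and $K$ are bounded, the two sides agree up to logarithms in case (A), and up to a further factor $\sqrt r$ in case (B).

\section{Examples}\label{sc:ex}
\subsection{Long-tailed sampling}\label{sc:tail}
Take $X=Z=I_n$, the nuclear-norm class, Gaussian noise and $C=\sigma=1$. Let $\Pi_{ij}\propto(i+j)^{-\beta}$ with $\beta>2$. Implied constants in this example depend on $\beta$.

The operator $G_V$ has one $r\times r$ block for each row $i$, and this block has trace $\lesssim mi^{-\beta}$. With $x=(m/(r\mu))^{1/\beta}$ we get
$$d_r(\mu)\lesssim\sum_i\min(r,\,mi^{-\beta}/\mu)\lesssim rx .$$
If $r\le x\le n$, the choice $V=r^{-1/2}(e_1,\dots,e_r)$ gives $r\lfloor x\rfloor$ eigenvalues $m\Pi_{ij}/r\gtrsim\mu$, so $d_r(\mu)\asymp rx$. Now $D_r$ always lies between $\mu$ and $d_r(\mu)$. Hence, for $r^{\beta+3}\le m\le r^2n^{\beta+1}$,
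$$D_r\asymp r\,(m/r^2)^{1/(\beta+1)},$$
and the design is $K$-regular with $K$ depending only on $\beta$. Theorem \ref{th:imcminimax} gives $D_r/m\lesssim\cR_m\lesssim\sqrt{\log(2n)}\,D_r/m$.

For $r=1$ and $n=m$, the parameter count gives no decay, while the minimax rate is $m^{-\beta/(\beta+1)}$ up to a factor $\sqrt{\log m}$. If $\Pi$ is replaced by the product of its marginals, the same calculation applies with $\beta-1$ in place of $\beta$. So the rate depends on the joint law and not only on its marginals.

\subsection{Limits of the comparison}

\begin{proposition}\label{pr:log}
For the nuclear-norm class with $r=1$ and $p=k$ large, there is a design in model \eqref{eq:model} with $D_1\le\sqrt p$, with $\sup_{t\ge1}\cL(t)/\sqrt t\le2\sqrt p$, and with $\cR(1)\ge\sqrt{p\log p}/c$.
\end{proposition}

\begin{proposition}\label{pr:fail}
For infinitely many $p=k$ there are constraints with $n_1=n_2\le p$, and a design in model \eqref{eq:model}, such that for $r=1$
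$$\cR(1)\ge\exp\big(\sqrt{\log p}\,/c\big)\,\cL(1).$$
\end{proposition}

Thus the supremum over $t$ in Corollary \ref{co:compare} cannot be dropped at the price of any power of the logarithm.

\section{Discussion and conclusion}\label{sc:end}
For norm-bounded factors, we have reduced the prediction risk of a low-rank model to ridge degrees of freedom in its linear subproblems. The upper bound holds for every design. It is tight up to logarithms for regular designs, and for all designs in the sense of the square-root envelope.

We do not determine the risk at a single sample size when the design is not regular. Proposition \ref{pr:fail} shows that linear subproblems cannot do so in general, but its design does not come from entry sampling and its constraint is not the nuclear norm. We do not know the answer in those two cases. It also remains to remove the factor $\sqrt r$ for $\mathcal B_r$, to dispense with the knowledge of $\Pi$, and to find the designs for which the bounds can be attained efficiently.

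\appendix
\section{Appendix: proofs}\label{sc:proofs}
\subsection{Preliminary lemmas}

We use five standard facts. For (a) see \cite[Theorem 4.1.1]{tropp}, for (b), (c) and (e) see \cite[Chapters 3 and 4]{lt}, and for (d) see \cite{nelson}.

\begin{lemma}\label{le:std}
Let $g,\tilde g$ be independent standard Gaussian vectors.
\begin{itemize}
\item[(a)] If $\Gamma$ is a centered Gaussian $p\times k$ matrix with $\E\Gamma^\top\Gamma\preceq s^2I$ and $\E\Gamma\Gamma^\top\preceq s^2I$, then $\E\|\Gamma\|_{\rm op}\le s\sqrt{2\log(p+k)}$.
\item[(b)] A bounded set $\mathcal K$ can be covered by at most $\exp(cw^2/\varepsilon^2)$ balls of radius $\varepsilon$, where $w=\E\sup_{\theta\in\mathcal K}\langle g,\theta\rangle$.
\item[(c)] If $\mathcal K$ is a symmetric Borel set, then $\mathbb P(g-x\in\mathcal K)\ge e^{-|x|^2/2}\,\mathbb P(g\in\mathcal K)$.
\item[(d)] If $1<s\le t$ and $\varrho^2\le(s-1)/(t-1)$, then $\big\|\E[f(\varrho g+\sqrt{1-\varrho^2}\,\tilde g)\mid g]\big\|_{L^t}\le\|f(g)\|_{L^s}$.
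\item[(e)] For $t\ge1$, $\|\langle x,g\rangle^2\|_{L^t}\le2t|x|^2$. The same holds when $g$ consists of independent random signs.
\end{itemize}
\end{lemma}

\begin{lemma}\label{le:moment}
Let $\Gamma=\sum_jg_jV_j$, where the $g_j$ are independent standard Gaussians or independent random signs. If $\E\tr(\Gamma^\top S_i'\Gamma)\le1$ for all $i$, then $\|\Gamma\|_{S'}^2$ has $L^2$ norm at most $4e\ell$. The same holds for $\|\cdot\|_S$.
\end{lemma}
\begin{proof}
Each $\tr(\Gamma^\top S'_i\Gamma)$ is a sum of squares of linear forms in $g$. By Lemma \ref{le:std}(e), its $L^{\ell+1}$ norm is at most $2(\ell+1)\le4\ell$. The maximum over $i$ costs a factor $n_2^{1/(\ell+1)}\le e$.
\end{proof}

\begin{lemma}\label{le:psi}
Over the real or the complex numbers:
\begin{itemize}
\item[(a)] $\psi(G,S)$ is nondecreasing in $G$, and nonincreasing and convex in $S$;
\item[(b)] $\psi(tG,S)=\psi(G,S/t)\le t\,\psi(G,S)$ for $t\ge1$;
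\item[(c)] $\psi(G_1+G_2,S)\le\psi(G_1,\Sigma_1)+\psi(G_2,\Sigma_2)$ if $S\succeq\Sigma_1\succ0$ and $S\succeq\Sigma_2\succ0$;
\item[(d)] $\df(T)\le\rank(T_1)+\|T-T_1\|_F^2$ for every $T_1$.
\end{itemize}
\end{lemma}
\begin{proof}
Matrix inversion is operator decreasing and operator convex, and $\psi(G,S)=\tr I-\tr S(G+S)^{-1}$. This gives (a) and (c). Next, $\df(T)=\sum_js_j^2/(1+s_j^2)$, where the $s_j$ are the singular values of $T$. This gives (b), and (d) follows by the Eckart--Young theorem.
\end{proof}

The next identity is the reason for working over $\mathbb C$. We write $\partial,\bar\partial$ for the Wirtinger derivatives.

\begin{lemma}\label{le:hess}
For complex matrices $T,E$ of the same size, put $H=(I+T^*T)^{-1}$ and $W=(I+TT^*)^{-1}$. Then $\tr(I-H)=\tr(I-W)=\df(T)$. The function $f(z)=\log\det\big(I+(T+zE)^*(T+zE)\big)$ satisfies
$$\partial f(0)=\tr(HT^*E),\qquad\bar\partial\partial f(0)=\tr(HE^*WE).$$
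\end{lemma}
\begin{proof}
The traces are computed from the singular values. Differentiating once gives $\partial f(0)$. Differentiating again gives $\tr(HE^*E)-\tr(HE^*THT^*E)$, and $I-THT^*=W$.
\end{proof}

We will combine this with the following observation. If $0\preceq H\preceq I$ and $A$ is spanned by the eigenvectors of $H$ with eigenvalue below $1/2$, then
\begin{equation}\label{eq:round}
\dim A\le2\tr(I-H),\qquad H\succeq\tfrac12P_{A^\perp}.
\end{equation}

\begin{lemma}\label{le:avg}
Let $T_1,\dots,T_J$ be real matrices, $w$ a probability vector, and $g_j$ independent standard Gaussians. Then
$$\sum_jw_j\df(T_j)\le16\,\E\df\Big(\sum_j\sqrt{w_j}\,g_jT_j\Big).$$
\end{lemma}
\begin{proof}
Let $\zeta_j=(g_j+i\tilde g_j)/\sqrt2$ with $\tilde g$ an independent copy of $g$. Put $T=\sum_j\sqrt{w_j}\,\zeta_jT_j$ and $\Phi(\zeta)=\log\det(I+T^*T)$, and let $H,W$ be as in Lemma \ref{le:hess}. That lemma gives $\sum_j\zeta_j\partial_j\Phi=\df(T)$. The first and second derivatives of $\Phi$ are bounded, so Gaussian integration by parts yields
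$$\E\df(T)=\sum_j\E\,\bar\partial_j\partial_j\Phi=\sum_jw_j\,\E\tr(HT_j^*WT_j).$$
Apply \eqref{eq:round} to $H$ and $W$ to obtain subspaces $A$ and $L$. By Lemma \ref{le:psi}(d),
$$\df(T_j)\le\dim A+\dim L+\|P_{L^\perp}T_jP_{A^\perp}\|_F^2\le4\df(T)+4\tr(HT_j^*WT_j).$$
Averaging gives $\sum_jw_j\df(T_j)\le8\,\E\df(T)$. Finally, write $T=(T'+iT'')/\sqrt2$ with $T',T''$ real. Then $T^*T\preceq T'^*T'+T''^*T''$, so $\df(T)\le\df(T')+\df(T'')$.
\end{proof}

The last preliminary lemma uses the classical rank argument for nearly diagonal matrices, as in \cite{alon}. Related covering bounds appear in \cite{zhangkileel}.

\begin{lemma}\label{le:poly}
Let $F:\R^h\to\R^N$ be a polynomial map of degree at most $2$, and let $t\ge1$. If $J$ points of its image have pairwise distances in $[\varepsilon,t\varepsilon]$, then $\log J\le10h\log(2t)$.
\end{lemma}
\begin{proof}
We may assume $J\ge2$, so that $h\ge1$. Let the points be $F(w_i)$, and put $s=\lceil t^2\log J\rceil$. The polynomials
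$$f_i(w)=\big(1-|F(w)-F(w_i)|^2/(t\varepsilon)^2\big)^s$$
have degree at most $4s$. They satisfy $f_i(w_i)=1$, and $0\le f_i(w_j)\le1/J$ for $j\ne i$. The matrix $(f_i(w_j))$ is strictly diagonally dominant, so the $f_i$ are linearly independent. Hence $J\le\binom{4s+h}h\le\big(e(1+4s/h)\big)^h$. With $x=h^{-1}\log J$, this gives $x\le1+\log(5+4t^2x)$. If $x\ge1$, then $x\le1+\log9+2\log t+x/2$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:structure}}
Extend $\cY$ complex-linearly. In this proof $T_V(U)=\cY(UV^\top)$ for $U\in\mathbb C^{p\times r}$ and $V\in\mathbb C^{k\times r}$, with no conjugation in the transpose. For real $V$, Lemma \ref{le:psi}(b) gives $\df(T_V)\le d(1+\|V\|_F^2)$. For $V=V_1+iV_2$ we have $T_V^*T_V\preceq2T_{V_1}^*T_{V_1}+2T_{V_2}^*T_{V_2}$. Therefore
\begin{equation}\label{eq:growth}
\df(T_V)\le2d(1+\|V\|_F^2)\qquad\text{for all complex }V.
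\end{equation}

Let $V_0$ maximize
$$V\mapsto\log\det(I+T_V^*T_V)-4d\|V\|_F^2$$
over $\mathbb C^{k\times r}$. A maximizer exists because the first term grows logarithmically. Put $T=T_{V_0}$, and let $H,W$ be as in Lemma \ref{le:hess}. The derivative in the direction $V_0$ vanishes, so $\df(T)=4d\|V_0\|_F^2$. Together with \eqref{eq:growth}, this gives $\|V_0\|_F\le1$ and $\df(T)\le4d$.

Let $H_1,\dots,H_r$ be the $p\times p$ diagonal blocks of $H$ corresponding to the columns of $U$. Since $\sum_j\tr(I-H_j)=\df(T)$, we can fix $j$ with $\tr(I-H_j)\le4d/r$. For $v\in\R^k$ let $E_v(x)=\cY(xv^\top)$. Along the complex line $V_0+z\,ve_j^\top$, the map $T$ is perturbed by $z$ times the map $U\mapsto E_v(Ue_j)$. The Laplacian in $z$ is nonpositive at a maximum, so Lemma \ref{le:hess} gives
\begin{equation}\label{eq:second}
\tr(H_jE_v^*WE_v)\le4d|v|^2\qquad\text{for every }v.
\end{equation}

Apply \eqref{eq:round} to $H_j$ and $W$. This gives complex subspaces of dimensions at most $8d/r$ and $8d$. Let $A$ and $L_1$ be the real subspaces spanned by the real and imaginary parts of their elements. Then $\dim A\le16d/r$ and $\dim L_1\le16d$. We still have $H_j\succeq P_{A^\perp}/2$ and $W\succeq P_{L_1^\perp}/2$. Hence \eqref{eq:second} gives $\|P_{L_1^\perp}E_vP_{A^\perp}\|_F^2\le16d|v|^2$.

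Exchanging the two factors gives $B$ and $L_2$. Take $L=L_1+L_2$. \qed

\subsection{Proof of Theorem \ref{th:entropy}}
Fix $\mu$ and write $d=d_r(\mu)$. In Definition \ref{def:D} the weights may depend on the revealed factor. We first remove this dependence. Let $\Delta^+$ be the set of probability vectors $a$ with $a_i\ge1/(2n_1)$ for all $i$, and put
$$\varphi(a,V)=\psi\big(G_V,\ell^3\mu S(a)\big).$$

\begin{lemma}\label{le:hyper}
If $\Gamma$ is a Gaussian $k\times r$ matrix as in Lemma \ref{le:moment}, there is a nonrandom $\bar a\in\Delta^+$ with $\E\varphi(\bar a,\Gamma)\le cd$.
\end{lemma}
\begin{proof}
By Lemma \ref{le:psi}(b), for every $V$ there is a positive probability vector $a(V)$ with
$$\psi\big(G_V,\ell\mu S(a(V))\big)\le2d\big(1+\|V\|_{S'}^2/\ell\big)=:h(V).$$
Taking the first suitable vector in a countable dense set makes $a(\cdot)$ measurable. By Lemma \ref{le:moment}, $\|h(\Gamma)\|_{L^2}\le cd$.

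Write $\Gamma=\Gamma(g)$, and let $\varrho=1/\ell$. Put $\Gamma_\pm=\Gamma(\varrho g\pm\sqrt{1-\varrho^2}\,\tilde g)$ and $a_\pm=a(\Gamma_\pm)$. Each $\Gamma_\pm$ has the law of $\Gamma$, and $\Gamma/\ell=(\Gamma_++\Gamma_-)/2$. Hence $G_\Gamma/\ell^2\preceq(G_{\Gamma_+}+G_{\Gamma_-})/2$, and Lemma \ref{le:psi}(a)--(c) gives
$$\varphi\big((a_++a_-)/2,\Gamma\big)\le h(\Gamma_+)+h(\Gamma_-).$$
Let $\tilde a=\E[a_+\mid g]=\E[a_-\mid g]$. By convexity in $a$, $\varphi(\tilde a,\Gamma)\le2\,\E[h(\Gamma_+)\mid g]$. Thus $\|\varphi(\tilde a,\Gamma)\|_{L^2}\le cd$.

Put $\bar a_i=(\E a_i(\Gamma)+1/n_1)/2$. The variable $a_i(\Gamma)/\bar a_i$ has mean at most $2$ and is bounded by $2n_1\le e^\ell$. Its $L^{1+1/\ell}$ norm is therefore at most $2e$. Lemma \ref{le:std}(d) gives $\|\tilde a_i/\bar a_i\|_{L^{\ell+1}}\le2e$. So $\chi=\max_i\tilde a_i/\bar a_i$ has $L^2$ norm at most $2e^2$.

Finally, $\chi\ge1$ and $S(\bar a)\succeq S(\tilde a)/\chi$, so $\varphi(\bar a,\Gamma)\le\chi\,\varphi(\tilde a,\Gamma)$. The Cauchy--Schwarz inequality completes the proof.
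\end{proof}

\begin{lemma}\label{le:weights}
There are positive probability vectors $a,a'$ such that, with $\bar S=S(a)$ and $\bar S'=S'(a')$,
$$\psi(G_V,\ell^3\mu\bar S)\le cd\ \text{ if }\tr(V^\top\bar S'V)\le1,\qquad \psi(G^U,\ell^3\mu\bar S')\le cd\ \text{ if }\tr(U^\top\bar SU)\le1.$$
\end{lemma}
\begin{proof}
We claim that, for an absolute constant $c_1$, there are $a\in\Delta^+$ and a probability vector $a'$ with
\begin{equation}\label{eq:claim}
\varphi(a,V)-c_1d\big(1+\tr(V^\top S'(a')V)\big)\le0\qquad\text{for all }V.
\end{equation}
The left side is continuous and convex in $(a,a')$, which ranges over a compact convex set. By compactness, it suffices to treat finitely many matrices $V_1,\dots,V_J$. By the minimax theorem, it then suffices to satisfy the average of these $J$ inequalities under an arbitrary probability vector $w$, with $(a,a')$ depending on $w$.

Choose $a'$ to maximize $\sum_jw_j\tr(V_j^\top S'(a')V_j)$, and let $s$ be one plus the maximum. The matrix $\Gamma=s^{-1/2}\sum_j\sqrt{w_j}\,g_jV_j$ satisfies the hypothesis of Lemma \ref{le:hyper}, which provides $a\in\Delta^+$. Now $\varphi(a,V)$ is the value of $\df$ at a map that depends linearly on $V$. Lemmas \ref{le:psi}(b) and \ref{le:avg} therefore give
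$$\sum_jw_j\varphi(a,V_j)\le s\sum_jw_j\varphi(a,V_j/\sqrt s)\le16s\,\E\varphi(a,\Gamma)\le c_1sd .$$
This proves \eqref{eq:claim}.

Exchanging the factors gives a second pair of weights. The average of the two pairs has positive entries and dominates one half of each pair. It satisfies the lemma with $c=6c_1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:entropy}}]
By rescaling we may take $b=1$. Put $\cY(M)=\cX(\bar S^{-1/2}M\bar S'^{-1/2})$. Every $\theta\in\mathcal P$ can be written as $\cY(UV^\top)$ with $\|U\|_F,\|V\|_F\le1$. Fix one such representation for each $\theta$.

By Lemma \ref{le:weights}, Theorem \ref{th:structure} applies to $(\ell^3\mu)^{-1/2}\cY$ with $cd$ in place of $d$. It gives subspaces $A,B,L$ with
$$h:=\dim L+r\dim A+r\dim B\le cd .$$
For $\cY$ itself, the two Frobenius bounds of that theorem hold with $s^2=c\ell^3\mu d$ in place of $16d$. Put $\cY_0=P_{L^\perp}\cY$. Split $U=U_1+U_2$ with $U_1=P_AU$, and $V=V_1+V_2$ with $V_1=P_BV$. Then
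\begin{equation}\label{eq:five}
\theta=P_L\theta+\cY_0(U_1V_1^\top)+\cY_0(U_2V_1^\top)+\cY_0(U_1V_2^\top)+\cY_0(U_2V_2^\top).
\end{equation}

\emph{The last term.} Let $\Gamma=P_{A^\perp}\cY_0^*(g)P_{B^\perp}$, with $g$ standard Gaussian in $\R^N$. The two Frobenius bounds give $\E|\Gamma v|^2\le s^2|v|^2$ and $\E|\Gamma^\top u|^2\le s^2|u|^2$. Also $\langle g,\cY_0(U_2V_2^\top)\rangle\le\|\Gamma\|_{\rm op}$, since $U_2V_2^\top$ has nuclear norm at most $1$. By Lemma \ref{le:std}(a) and (b), the possible values of the last term are covered by at most $\exp(cs^2\log(p+k)/\varepsilon^2)$ balls of radius $\varepsilon/16$.

\emph{The mixed terms.} We use the Gaussian shift from the usual proof of the dual Sudakov inequality \cite{lt}. Put $\tau=\varepsilon/(32s)$, and let $\hat U$ have $r$ independent columns with law $\mathcal N(0,\tau^2P_{A^\perp})$. For each $\theta$ we have $\E|\cY_0(\hat UV_1^\top)|^2\le\tau^2s^2$. Markov's inequality and Lemma \ref{le:std}(c) give
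$$\mathbb P\Big(\big|\cY_0\big((\hat U-U_2)V_1^\top\big)\big|\le\varepsilon/16\Big)\ge\tfrac34e^{-1/(2\tau^2)}.$$
Draw $\hat V$ independently in the same way, using $B^\perp$. By averaging, there is one realization $(\hat U,\hat V)$ that approximates both mixed terms within $\varepsilon/16$ for a fraction at least $\frac12e^{-1/\tau^2}$ of the points of $\mathcal P$.

\emph{Conclusion.} Among these points, keep those whose last term lies in the most populated ball, and call its center $\theta_0$. We obtain $\mathcal P'\subset\mathcal P$ with
$$\log|\mathcal P|\le\log|\mathcal P'|+\log2+cs^2\log(p+k)/\varepsilon^2 .$$
By \eqref{eq:five}, each point of $\mathcal P'$ is within $3\varepsilon/16$ of a point in the image of
$$(w,U_1,V_1)\mapsto w+\cY_0\big(U_1V_1^\top+\hat UV_1^\top+U_1\hat V^\top\big)+\theta_0,\qquad(w,U_1,V_1)\in L\times A^r\times B^r .$$
This is a polynomial map of degree at most $2$ in $h$ variables. The approximating points have pairwise distances in $[\varepsilon/2,3t\varepsilon]$. Lemma \ref{le:poly} gives $\log|\mathcal P'|\le10h\log(12t)$. Since $s^2\log(p+k)=c\Lambda^2\mu d$, the theorem follows.
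\end{proof}

\subsection{Proof of Theorems \ref{th:oracle} and \ref{th:imc}}
We treat both together, with $\mathcal C_r=\Theta_r$ and $b_r=1$ for Theorem \ref{th:oracle}. Put $\cE(M)=|\cX(M-M^*)|^2$ and $\Delta(M)=\RSS(M)-\RSS(M^*)$. For $M\in\mathcal C_r$ and $|s|\le1/8$ we claim that
\begin{equation}\label{eq:mgf}
\E e^{s\Delta(M)}\le e^{(s+13s^2)\cE(M)}.
\end{equation}
In model \eqref{eq:model}, the left side equals $e^{(s+2s^2)\cE(M)}$.

For inductive matrix completion, put $f_i=(X(M-M^*)Z)_{\mathcal I_i}/\kappa$. Then $|f_i|\le2$, $\sum_i\E f_i^2=\cE(M)$ and $\Delta(M)=\sum_i(f_i^2-2f_iE_i/\kappa)$. The moment condition gives $\E e^{xE_i/\kappa}\le e^{x^2}$ for $|x|\le1/2$. Conditioning on $\mathcal I_i$, and then using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\E e^{s(f_i^2-2f_iE_i/\kappa)}\le\E e^{(s+4s^2)f_i^2}\le1+(s+13s^2)\,\E f_i^2 .$$
Taking the product over $i$ proves \eqref{eq:mgf}.

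Apply Theorem \ref{th:entropy} with $b=b_r$ and $\varepsilon=\varepsilon_r$. Take $\mu=D_r$ if the first term attains the minimum in the definition of $\varepsilon_r$, and let $\mu\to0$ otherwise. In both cases, at most $\exp(c\varepsilon_r^2\log(2t))$ points of $\mathcal N_r$ satisfy $\cE(M)\le t^2\varepsilon_r^2$. Since $\varepsilon_r\ge1$,
\begin{equation}\label{eq:sum}
\sum_{M\in\mathcal N_r}e^{-13\lambda^2\cE(M)}\le\sum_{t=1}^\infty e^{\varepsilon_r^2[c\log(2t)-13\lambda^2(t-1)^2]}\le e^{c_\delta\varepsilon_r^2}
\end{equation}
for a constant $c_\delta$ depending only on $\delta$. This is the constant used in \eqref{eq:prior}.

Let $(r_0,\bar M)$ attain the minimum in the theorem, and choose $M_0\in\mathcal N_{r_0}$ with $|\cX(M_0-\bar M)|\le\varepsilon_{r_0}$. These choices are not random. By \eqref{eq:mgf}, \eqref{eq:sum} and Markov's inequality, with probability at least $1-\eta$ both
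$$\sum_{r\in\mathcal J}e^{-c_\delta\varepsilon_r^2}\sum_{M\in\mathcal N_r}e^{-\lambda\Delta(M)+(\lambda-26\lambda^2)\cE(M)}\le\frac{2|\mathcal J|}\eta\qquad\text{and}\qquad\lambda\Delta(M_0)\le(\lambda+13\lambda^2)\cE(M_0)+\log\frac2\eta$$
hold. Bound the normalizing sum of $\hat\rho$ from below by the term of $M_0$, and apply Jensen's inequality. This gives
$$(\lambda-26\lambda^2)\int\cE\,d\hat\rho\le(\lambda+13\lambda^2)\cE(M_0)+c_\delta\varepsilon_{r_0}^2+2\log\frac{2|\mathcal J|}\eta .$$
For $\lambda=\delta/200$ we have $(1+13\lambda)/(1-26\lambda)\le1+\delta/4$. Also $\cE(M_0)\le(1+\delta/2)\cE(\bar M)+(1+2/\delta)\varepsilon_{r_0}^2$. These inequalities give the bound on $\int\cE\,d\hat\rho$, and $\cE(\hat M)\le\int\cE\,d\hat\rho$ by convexity. For Theorem \ref{th:imc}, multiply by $\kappa^2/m$. \qed

\subsection{Proof of Theorems \ref{th:minimax} and \ref{th:imcminimax}}
Write $D=D_r$ and $b=b_r$, with $b=1$ for Theorem \ref{th:minimax}.

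\emph{Upper bounds.} Take $\mathcal J=\{r\}$ and $\delta=1$, and integrate the tail bound just proved. On $\mathcal C_r$ this gives $\E\,\cE(\hat M)\le c(1+b\Lambda D)$, which is at most $cb\Lambda D$ if $bD\ge1/4$.

Suppose instead that $bD<1/4$. For $\|V\|_{S'}\le1$, choose $a$ with $\psi(G_V,DS(a))\le2D\le1/2$. Then $G_V\preceq4D^2S(a)$. Hence $|\cX(M)|^2\le4b^2D^2\le bD$ on $b\Theta_r$, and the zero estimator suffices.

For the design $\sqrt t\,\cX$, the function $d_r(\mu)$ becomes $d_r(\mu/t)$. Since $d_r(D/\sqrt t)\le\sqrt tD$, its effective dimension is at most $\sqrt tD$. This proves all the upper bounds.

\emph{Lower bounds.} We use the following lemma, stated first for model \eqref{eq:model}.

\begin{lemma}\label{le:lower}
Let $\mu>0$ and $\|V\|_{S'}\le1$. There is $a\in\Delta^+$ with the following property. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the positive eigenvalues of $(\mu S(a))^{-1}G_V$, and put $\alpha_j=\gamma_j/(1+\gamma_j)$. Then $\sum_j\alpha_j\le2d_r(\mu)$, and for every index $J$ and every $t\ge1$,
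$$\cL(t)\ge\frac Jc\min\Big\{1,\frac{t\alpha_J^2\mu}{\ell\,d_r(\mu)}\Big\}.$$
\end{lemma}
\begin{proof}
Write $G=G_V$ and $d=d_r(\mu)$. Let $a$ minimize $\psi(G,\mu S(a))$ over $\Delta^+$. For every probability vector, some point of $\Delta^+$ dominates one half of it. So the minimum, which equals $\sum_j\alpha_j$, is at most $2d$.

Put $P=(G+\mu S(a))^{-1}G(G+\mu S(a))^{-1}$. The derivative of the objective in $a_i$ is $-\mu\tr(PS_i)$. By optimality, $\tr(PS(\tilde a))\le\tr(PS(a))$ for all $\tilde a\in\Delta^+$. Choosing $\tilde a$ with $\tilde a_i\ge1/2$ gives
$$\tr(PS_i)\le2\tr(PS(a))=\frac2\mu\sum_j\frac{\gamma_j}{(1+\gamma_j)^2}\le\frac{4d}\mu\qquad\text{for every }i.$$
Let $F_j\in\R^{p\times r}$ be eigenvectors for the $\gamma_j$, chosen so that the vectors $T_VF_j$ are orthonormal. Then $P=\sum_j\alpha_j^2\,F_j\otimes F_j$. Therefore
$$\sum_{j\le J}\tr(F_j^\top S_iF_j)\le\frac{4d}{\mu\alpha_J^2}\qquad\text{for every }i.$$

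For $\omega\in\{-1,1\}^J$ put
$$U_\omega=\beta\sum_{j\le J}\omega_jF_j,\qquad\beta^2=\min\Big\{\frac1{4t},\frac{\alpha_J^2\mu}{400\,\ell d}\Big\}.$$
By Lemma \ref{le:moment} and Markov's inequality, $\|U_\omega\|_S\le1$ for all but a fraction at most $1/8$ of the $\omega$.

We now follow Assouad's argument. Changing one sign changes the law of the data by a Kullback--Leibler divergence $2t\beta^2\le1/2$, hence by at most $1/2$ in total variation. Given an estimator $\hat\theta$, let $\hat\omega_j$ be the sign of $\langle\hat\theta,T_VF_j\rangle$. Averaged over all $\omega$, the expected number of wrong signs is at least $J/4$. The $\omega$ with $\|U_\omega\|_S>1$ contribute at most $J/8$ to this average. Each wrong sign costs at least $t\beta^2$, so some admissible $\omega$ has risk at least $t\beta^2J/8$.
\end{proof}

After exchanging the factors if necessary, fix $V$ with $\|V\|_{S'}\le1$ such that $\psi(G_V,DS(a))\ge D/2$ for all positive $a$.

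For (ii), apply Lemma \ref{le:lower} with $\mu=D/K$, and let $J$ be the number of $\gamma_j\ge1$. Regularity gives $\sum_j\alpha_j\le KD/8$, so
$$\frac D2\le\sum_j\frac{\gamma_j}{K+\gamma_j}\le J+\frac2K\sum_j\alpha_j\le J+\frac D4 .$$
Thus $J\ge D/4$ and $\alpha_J\ge1/2$. Since $\mu/d_r(\mu)\ge16/K^2$, the lemma with $t=1$ proves (ii).

For (iii), apply Lemma \ref{le:lower} with $\mu=D$, and put $A=\sup_{t\ge1}\cL(t)/\sqrt t$. The choice $t=\ell/\alpha_J^2$ gives $\alpha_J\le cA\sqrt\ell/J$ for every $J$. There are at most $(p+k)^2$ eigenvalues. Hence $D/2\le\sum_j\alpha_j\le cA\sqrt\ell\log(p+k)$.

For Theorem \ref{th:imcminimax}, take $m'=tm$ observations. The loss multiplied by $m'/\kappa^2$ is the loss for the design $\sqrt t\,\cX$. The Kullback--Leibler divergence between $M$ and $M'$ is $(\kappa^2/\sigma^2)\,t|\cX(M-M')|^2/2$. Multiply $\beta^2$ by $\sigma^2/\kappa^2\le1$ in the proof of Lemma \ref{le:lower}. Its conclusion then holds with $m'\cL_{m'}/\sigma^2$ in place of $\cL(t)$. The last two paragraphs apply as before, with $m'=m$ and $m'=\lceil m\ell/\alpha_J^2\rceil$ respectively. \qed

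\subsection{Proof of Propositions \ref{pr:log} and \ref{pr:fail}}

\begin{proof}[\textbf{Proof of Proposition \ref{pr:log}}]
Take $C=1$ and $\cX(M)=\sqrt p\,(M_{11},\dots,M_{pp})$. The Gram operator of each subproblem has trace at most $p$. So $d_1(\mu)\le p/\mu$ and $D_1\le\sqrt p$. For the design $\sqrt t\,\cX$, ridge regression with penalty $\mu$ has squared bias at most $\mu$ and variance at most $tp/\mu$ in each subproblem. Hence $\cL(t)\le2\sqrt{tp}$. Finally, $\cX(\Theta_1)$ is the $\ell_1$ ball of radius $\sqrt p$ in $\R^p$. Its minimax squared risk in standard Gaussian noise is of order $\sqrt{p\log p}$ \cite{dj}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pr:fail}}]
We use the encoding of a polynomial by its restrictions to lines, familiar from low-degree testing \cite{rs}. Let $Q$ be a large prime and $h=\lceil4\log_2Q\rceil\le Q/2$. Let $s$ range over the $Q^{2h}$ affine maps $\mathbb F_Q\to\mathbb F_Q^h$. Let $\alpha$ range over the univariate polynomials over $\mathbb F_Q$ of degree at most $h$. Index the coordinates of $u$ and $v$ by the pairs $(s,\alpha)$, so that $p=k=Q^{3h+1}$. The constraints are
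$$\sum_\alpha u_{s,\alpha}^2\le1,\qquad\sum_\alpha v_{s,\alpha}^2\le1\qquad\text{for every }s.$$
The output space consists of the real functions on $\mathbb F_Q^h\times\mathbb F_Q$, with $|\theta|^2=\E_x\sum_y\theta(x,y)^2$. All averages are uniform. Let $\cX=Q^{3/2}\cY$, where
$$\langle\theta,\cY(uv^\top)\rangle=\E_s\,\E_{\tau\in\mathbb F_Q}\sum_\alpha u_{s,\alpha}v_{s,\alpha}\,\theta\big(s(\tau),\alpha(\tau)\big).$$

Let $f$ be a polynomial in $h$ variables of total degree at most $h$. For $u_{s,\alpha}=v_{s,\alpha}=\mathbf 1\{\alpha=f\circ s\}$, the vector $\cY(uv^\top)$ is the indicator of the graph of $f$. There are $Q^{\binom{2h}h}\ge e^{Q^4}$ such polynomials. By the Schwartz--Zippel lemma, the squared distances between these indicators lie in $[1,2]$. Fano's inequality gives $\cR(1)\ge Q^3/c$.

Now fix an admissible $v$ and let $T(u)=\cY(uv^\top)$. Give $u$ the squared norm $\E_s\sum_\alpha u_{s,\alpha}^2$, which is at most $1$ for admissible $u$. Then
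$$|T^*\theta|^2=\E_s\sum_\alpha v_{s,\alpha}^2\,\E_{\tau,\tau'}\,\theta\big(s(\tau),\alpha(\tau)\big)\,\theta\big(s(\tau'),\alpha(\tau')\big).$$
The terms with $\tau=\tau'$ contribute at most $|\theta|^2/Q$. When $\tau\ne\tau'$, the points $s(\tau)$ and $s(\tau')$ are independent and uniform. The remaining terms therefore equal
$$\E_{x,x'}\sum_{y,y'}\Xi(x,y,x',y')\,\theta(x,y)\,\theta(x',y')$$
for a symmetric kernel $\Xi\ge0$ with $\sum_{y,y'}\Xi(x,y,x',y')\le1$. Such a kernel has Hilbert--Schmidt norm at most $1$. By Weyl's inequality, the $j$-th eigenvalue of $TT^*$ is at most $1/Q+j^{-1/2}$.

Projecting the data on the first $Q^2$ eigenvectors thus has risk at most $Q^2+Q^3\cdot2/Q=3Q^2$. The construction is symmetric in $u$ and $v$, so $\cL(1)\le3Q^2$. Hence $\cR(1)/\cL(1)\ge Q/c$, while $\log p\le c\log^2Q$.
\end{proof}

\end{document}
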